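# Convergence barriers for interior point methods that linearize complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The piecewise linear interior point (PLIP) method of Bellavia and Morini abandons the Newton direction but retains the linearized complementarity equations. We show that no direction with this property can guarantee convergence to stationary points of the least squares merit function. For every $K\geq1$ we construct a nonmonotone linear complementarity problem (LCP) of order four whose merit function has bounded level sets and only one stationary point, the solution. From an open set of starting points, every method of this kind fails if its infeasibility stays below $K$ times the initial residual. We also prove that PLIP, for each fixed choice of its parameters, jams on an LCP of order two at a point that violates the conclusion of its limit point theorem. A shorter direction attains that conclusion for continuously differentiable problems, with no hypothesis on the steplengths.

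*MSC:* 65K05; 65H10; 90C33; 90C51

*Keywords:* Complementarity problems; Interior point methods; Failure of global convergence

## 1. Introduction

We consider the mixed complementarity problem (MCP) of finding a point $x=(v,s,z)$ of $X=\mathbb R^m\times\mathbb R^n_+\times\mathbb R^n_+$ such that

$$H(x)=\begin{pmatrix}F(v,s,z)\\ SZe\end{pmatrix}=0, \tag{1.1}$$

where $F:\mathbb R^{m+2n}\to\mathbb R^{m+n}$ is continuously differentiable. An LCP is the case $m=0$, $F=Ms+q-z$.

Classical linesearch interior point methods [1,6] linearize both blocks of (1.1) and backtrack on $\psi=\|H\|^2$. They can stall at points where $H'$ is singular and $\nabla\psi\neq0$. Simantiraki and Shanno [11] observed such failures on complementarity problems, and Byrd et al. [5] analyzed them for Newton iterations. Leyffer [8] gave a counterexample for a penalty interior point method.

Wächter and Biegler [12] showed that failure can be a property of a whole class of methods. Their nonlinear program defeats the interior point methods whose directions satisfy the linearized equality constraints, regardless of the merit function. Accordingly, remedies such as [3,7] modify the treatment of these constraints.

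In this spirit, the PLIP method of Bellavia and Morini [2] gives up the linearization of $F$ and keeps only that of $SZe$. It therefore lies outside the class of [12], and it solves the example of [12] in the experiments of [2]. Its limit point theorem [2, Theorem 4.4] has two restrictions. It assumes that the steplengths allowed by the centering conditions are bounded away from zero. It also admits exceptional nonstationary limit points, at which $J^TF=0$ for the reduced Jacobian $J$. Whether PLIP is protected against jamming at the bounds is left open in [2].

In this paper we settle both restrictions.

First, *the exceptional points cannot be eliminated by any choice of direction*. We give an LCP of order two on which every descent method that keeps the linearized complementarity equations fails from $s=z=e$ (Theorem 3.2). For any prescribed bound on the growth of the residual, an LCP of order four defeats nonmonotone methods too, as well as inexact methods that enforce centrality (Theorem 3.3). In both examples $\psi$ has bounded level sets and its only stationary point on $X$ is the solution. Hence the gradient projection method [4] applied to $\psi$ solves them from every starting point.

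Second, *the steplength hypothesis is removable, but not for PLIP itself*. It disappears if the auxiliary direction of PLIP is suitably shortened (Theorem 4.1). Without this change PLIP can jam on an LCP with no exceptional points, which the modified method solves from every interior starting point (Theorem 5.1).

The closest earlier result is [12]. Theorem 3.3 is its counterpart for the other block of the Newton system, and we know of no previous result of this kind. Unlike [12], it requires some bound on $\|F\|$ along the iterations. On the other hand, it holds for affine $F$ and imposes no linearized equation on $F$.

### 1.1. Notations

We write $e$ for the vector of ones, $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$, $w=SZe$ and $\mu=s^Tz/n$. The norm $\|\cdot\|$ is Euclidean. A superscript $+$ denotes a quantity at $x^+=x+\Delta x$, and $H_k=H(x_k)$. Subscripts $i,j$ and numerical subscripts from 1 to 4 denote components. A point is *interior* if $s,z>0$. It is *stationary* if it satisfies the first order conditions for minimizing $\psi$ over $X$; this includes every zero of $\nabla\psi$ in $X$.

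## 2. Backgrounds

We first recall the parts of [2] that we need. At an interior point, and for $\sigma\in(0,1)$, let

$$P=\{p:\ Zp_s+Sp_z=\sigma\mu e-w\},\qquad D=S^{-1}Z,\qquad J=(F'_v\quad F'_s-F'_zD).$$

The affine space $P$ is parallel to the range of the matrix $W$ defined by $W(p_v,p_s)=(p_v,p_s,-Dp_s)$. We have $F'W=J$, and $H'$ is singular exactly when $J$ is. Let $\hat W$ be the orthogonal projector onto the range of $W$, and let $p^0$ be the shortest vector of $P$. The gradients of the $w_i$ are orthogonal to this range, so

$$\hat W\nabla\psi=2\hat WF'^TF=2W(W^TW)^{-1}J^TF. \tag{2.1}$$

Suppose that $J$ is nonsingular and $F\ne0$. The Newton step $p^N$ is the vector of $P$ with $F+F'p^N=0$. The PLIP method also uses

$$d=p^0-\hat\alpha\,\hat W\nabla\psi,\qquad \text{with }\hat\alpha\geq0\text{ such that }\|d\|=\|p^N\|. \tag{2.2}$$

It backtracks along the polygonal path with nodes $p^N$, $\beta^*p^N$, $t^*d$, $0$. Here $\beta^*\in[\hat\beta,1]$ for a parameter $\hat\beta>0$, and

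$$t^*=\min\left\{\frac{-\nabla\psi^Td}{2\|H'd\|^2},\ \beta^*\right\}. \tag{2.3}$$

If the cosine of the angle between $p^N$ and $-\nabla\psi$ is below a threshold $\hat\nu>0$, the trial steps are $\chi^jt^*d$, $j=0,1,\dots$, where $\chi\in(0,1)$. The first interior trial point satisfying

$$\psi^+\le\psi+\alpha\nabla\psi^T\Delta x, \tag{2.4}$$

$$\min_i w_i^+\ge\gamma_1\mu^+, \tag{2.5}$$

$$n\mu^+\ge\gamma_2\|F^+\| \tag{2.6}$$

is accepted. Here $\alpha\in(0,1/2)$. For $\gamma\in(0,1)$, the constants $\gamma_1$ and $\gamma_2$ are $\gamma$ times the initial values of $\min_iw_i/\mu$ and $n\mu/\|F\|$. We keep $\gamma$ fixed, as in the experiments of [2].

Next we define the class of methods that we study. Fix $\Gamma\ge0$ and $\gamma_1\in(0,1)$.

**Definition 2.1.** A step from $x\in X$ to $x^+\in X$ is *exact* if

$$Z\Delta s+S\Delta z=\rho(\sigma\mu e-w)\quad\text{for some }\rho,\sigma\in[0,1]. \tag{2.7}$$

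It is *inexact* if $Z\Delta s+S\Delta z\le\Gamma\mu e$ and (2.5) holds. A sequence is *admissible* if each of its steps is exact or inexact.

No restriction is placed on the size of a step or on how it is found. A step may even use knowledge of the solution.

Damped Newton steps are exact. They remain exact if $J$ is regularized or the reduced system is solved approximately, provided that $p_z$ is recovered from $p\in P$. When $F\neq0$, the PLIP steps are exact because they lie in the convex hull of $0$, $p^N$ and $d$. Inexact steps allow errors of order $\mu$ in the complementarity equations, as in [1]. Methods that reset slacks or use separate steplengths for $s$ and $z$ need not be admissible.

We end this section with two elementary facts on the bound constrained least squares formulation of an LCP (see [9] for this formulation).

**Lemma 2.1.** *Let $F=Ms+q-z$ and $u=Ms+q$.*

(a) *At a stationary point, for each $i$, either*

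$$u_i\le0,\quad z_i=0,\quad F_i=u_i,\qquad\text{or}\qquad u_i>0,\quad z_i=\frac{u_i}{1+s_i^2},\quad F_i=s_i^2z_i.$$

*Moreover, $G=M^TF+SZ^2e$ satisfies $G\ge0$ and $SG=0$.*

(b) *If $s\ge0$, $Ms\ge0$ and $s^TMs=0$ imply $s=0$, then the level sets of $\psi$ in $X$ are bounded.*

**Proof.** We have $\frac12\partial\psi/\partial z_i=(1+s_i^2)z_i-u_i$ and $\frac12\nabla_s\psi=G$, which gives (a). For (b), normalize an unbounded sequence in a level set. Any limit $(s,z)$ is nonzero and nonnegative, and satisfies $z=Ms$ and $s^Tz=0$. □

## 3. Nonconvergence results

The following lemma limits the growth of $z_i$ when $s_i$ changes moderately.

**Lemma 3.1.** *Consider a step from $x$ to $x^+$ and an index $i$ with $s_i>0$.*

(a) *If the step is exact, then $s_iz_i^+\le2\|w\|_\infty$. If also $(n-1)s_i^+\le ns_i$, then $w_i^+\le\|w\|_\infty$.*

(b) *If the step is inexact, then $s_iz_i^+\le(2+\Gamma)\|w\|_\infty$ and $w_i^+\le(n/\gamma_1)\min_jw_j^+$.*

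**Proof.** The identity

$$z_is_i^++s_iz_i^+=2w_i+(z_i\Delta s_i+s_i\Delta z_i)$$

and $z_is_i^+\ge0$ give both bounds on $s_iz_i^+$. The last bound in (b) follows from $w_i^+\le n\mu^+$ and (2.5).

For an exact step put $t=s_i^+/s_i$. The identity yields

$$w_i^+=t(2-t)w_i+t\rho(\sigma\mu-w_i)\le w_i+t\max\{0,\mu-w_i\}.$$

Since $\mu-w_i\le\frac{n-1}{n}(\|w\|_\infty-w_i)$ and $(n-1)t\le n$, we obtain $w_i^+\le\|w\|_\infty$. □

We now identify points that admissible sequences cannot leave. Let $\bar x\in X$ satisfy $\bar s^T\bar z=0$. After exchanging some $s_i$ with $z_i$, we may assume that $\bar z=0$. Put

$$A=\{i:\bar s_i=0\},\qquad B=\{i:\bar s_i>0\},\qquad f=\|F\|^2,\qquad g=\nabla f(\bar x).$$

**Theorem 3.1.** *Let $F$ be affine and $A\ne\emptyset$. Assume that*

(i) *$g_v=0$, $(g_s)_i=0$ for $i\in B$, and $(g_s)_i,(g_z)_i>0$ for $i\in A$;*

(ii) *the columns of $F'$ corresponding to $v$ and to $s_i$, $i\in B$, are linearly independent.*

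*Then every neighborhood $U$ of $\bar x$ contains a neighborhood $V$ of $\bar x$ with the following property. Every admissible sequence with $x_0\in V$ and $\|F_k\|\le\|H_0\|$ for all $k$ remains in $U$.*

**Proof.** For $\delta>0$ define

$$T=\{x\in X:\ f(x)\le f(\bar x)+\delta,\ \ s_i\ge\bar s_i/2\text{ and }w_i\le\delta\text{ for }i\in B\},$$

$$T'=\{x\in X:\ f(x)\le f(\bar x)+\delta,\ \ z_i\le2(2+\Gamma)\delta/\bar s_i\text{ for }i\in B\}.$$

Clearly $T\subset T'$. Since $F$ is affine, (i) gives

$$f(x)-f(\bar x)=\sum_{i\in A}\big((g_s)_is_i+(g_z)_iz_i\big)+\sum_{i\in B}(g_z)_iz_i+\|F'(x-\bar x)\|^2 .$$

On $T'$ the second sum is $O(\delta)$. Therefore $s_i,z_i=O(\delta)$ for $i\in A$, and (ii) gives $\|x-\bar x\|=O(\sqrt\delta)$.

Take $\delta$ so small that $T'\subset U$ and any two points $x,x'\in T'$ satisfy

$$(n/\gamma_1)w_i\le\delta\quad(i\in A),\qquad s_i\ge\bar s_i/2,\quad (n-1)s_i'\le ns_i\quad(i\in B).$$

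Consider an exact or inexact step from $x\in T$ with $f(x^+)\le f(\bar x)+\delta$. We have $\|w\|_\infty\le\delta$, so the bounds on $s_iz_i^+$ in Lemma 3.1 give $x^+\in T'$. The remaining bounds of that lemma then give $w_i^+\le\delta$ for $i\in B$. Thus $x^+\in T$.

Finally, every $x_0\in X$ close to $\bar x$ lies in $T$ and satisfies $\|H_0\|^2\le f(\bar x)+\delta$. The claim follows by induction. □

Condition (i) is a strict form of strong stationarity [10] for minimizing $\|F\|^2$ subject to complementarity. It says nothing about the signs of $(g_z)_i$, $i\in B$. Since $\nabla\psi(\bar x)=g$, the point $\bar x$ is stationary for $\psi$ only if all these numbers are nonnegative. So admissible methods can be trapped where $\psi$ has a feasible descent direction. The next two examples show that this happens even when $\psi$ has no stationary point other than the solution.

**Example 1.** Consider the LCP with

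$$M=\begin{pmatrix}30&1000\\62&2000\end{pmatrix},\qquad q=\begin{pmatrix}-5150\\0\end{pmatrix}.$$

**Theorem 3.2.** *In Example 1, the level sets of $\psi$ are bounded, and its only stationary point is the solution. Let $x_0$ be sufficiently close to $(e,e)$. Then every sequence of exact steps with $\|F_k\|\le\|H_0\|$ for all $k$ satisfies*

$$\|F_k\|\ge0.999\,\|H_0\|\quad\text{for all }k.$$

*In particular, PLIP fails from $x_0$ for every choice of its parameters.*

**Proof.** The entries of $M$ are positive, so Lemma 2.1(b) applies.

Consider a stationary point and suppose that $s_2>0$. Then $u_2\geq2000s_2>0$, so $z_2>0$ and $F_2=s_2^2z_2$. The equation

$$G_2=1000F_1+2000F_2+s_2z_2^2=0$$

forces $F_1<0$. Hence $z_1=0$, $u_1<0$ and $s_2<5.15$. It follows that $z_2\ge2000s_2/(1+s_2^2)>72s_2$, and

$$100G_1=100G_1-3G_2=s_2z_2(200s_2-3z_2)<0,$$

a contradiction.

Thus $s_2=0$ and $F_2=0$. Now $G_1=30F_1+s_1z_1^2\ge0$ implies $u_1\ge0$. Therefore $s_1>0$ and $G_1=0$, which gives $z_1=u_1=0$. This point is the solution, with $s=(515/3,0)$.

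To study the iterates, put

$$Y=F_2-2F_1=2(s_1+z_1)-z_2+10300,$$

$$Y'=F_1+2F_2=154s_1+5000s_2-z_1-2z_2-5150 .$$

Then $Y^2+Y'^2=5\|F\|^2$. Let $R=10303.1/\sqrt5$. At $(e,e)$ we have $5\|H\|^2=10303^2+11<5R^2$.

Suppose that $x\in X$, $\|F\|\le R$ and $z_2\le6$. Then $Y\ge10294$ and

$$2(s_1+z_1)\le3.1+z_2\le9.1. \tag{3.1}$$

Consequently $Y'^2\le10303.1^2-10294^2<433^2$, and the definition of $Y'$ gives

$$0.8\le s_2\le1.12. \tag{3.2}$$

Let

$$T=\{x\in X:\ \|F\|\le R,\ s_2\ge0.8,\ w_2\le2.4\}.$$

On $T$ we have $z_2\le3$. By (3.1), $w_1\le(3.05/2)^2<2.4$, so $\|w\|_\infty\le2.4$.

Take an exact step from $x\in T$ with $\|F^+\|\le R$. Lemma 3.1(a) gives $z_2^+\le6$, so (3.2) holds at $x^+$. In particular $s_2^+\le2s_2$, and the same lemma gives $w_2^+\le2.4$. Hence $x^+\in T$.

Every $x_0$ near $(e,e)$ lies in $T$ and satisfies $\|H_0\|\le R$. Thus the sequence stays in $T$, where $\sqrt5\|F\|\ge Y\ge10297>0.999\sqrt5R$. Since $F\ne0$ on $T$, the argument applies to PLIP by induction, for as long as that method is defined. □

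One might hope to escape by accepting increases of the residual, or by perturbing the complementarity equations. The next example shows that no fixed tolerance is sufficient.

**Example 2.** Given $K\ge1$, $\Gamma\geq0$ and $\gamma_1\in(0,1)$, put

$$C=2+\Gamma,\qquad R=\frac{\gamma_1}{100C},\qquad\varepsilon=\frac{R}{5K},\qquad\delta=\frac\varepsilon4 .$$

Write $s=(\delta y_1,\delta y_2,\delta y_3,y_4)$, and define $u=Ms+q$ by

$$\begin{aligned}u_1&=y_1+y_2-y_3-1,&\qquad u_2&=u_1+y_1+y_3+\varepsilon,\\ u_3&=y_1+y_4-\tfrac34,&u_4&=u_3+y_3+\varepsilon .\end{aligned}$$

This LCP has the strictly complementary solution

$$y=(1,0,0,0),\qquad z=(0,\ 1+\varepsilon,\ \tfrac14,\ \tfrac14+\varepsilon).$$

The Jacobian $H'$ is nonsingular there, because $M_{11}\ne0$.

**Lemma 3.2.** *In Example 2, the level sets of $\psi$ are bounded, and its only stationary point is the solution.*

**Proof.** Let $s\ge0$, $Ms\ge0$ and $s^TMs=0$. Here

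$$Ms=(y_1+y_2-y_3,\ \ 2y_1+y_2,\ \ y_1+y_4,\ \ y_1+y_3+y_4).$$

Complementarity gives $y_2=y_4=0$ and then $y_1y_3=0$. Since $y_3\le y_1$, we get $y_3=0$, and finally $y_1=0$. So Lemma 2.1(b) applies.

Now consider a stationary point. Put $b_i=\delta^2y_iz_i^2$ for $i\le3$, and $b_4=y_4z_4^2$. After multiplying its first three components by $\delta$, the vector $G$ is

$$\begin{aligned}G_1&=F_1+2F_2+F_3+F_4+b_1,&\qquad G_2&=F_1+F_2+b_2,\\ G_3&=-F_1+F_4+b_3,&G_4&=F_3+F_4+b_4 .\end{aligned}$$

If $u_2\le0$, then $u_1<0$ and $G_2<0$. Hence $u_2>0$, and in the same way $u_4>0$. Thus $z_2,z_4>0$, $F_2=\delta^2y_2^2z_2$ and $F_4=y_4^2z_4$. The conditions on $G_4$ leave two possibilities:

$$y_4>0\ \text{ and }\ u_3=F_3=-F_4-b_4<0,\qquad\text{or}\qquad y_4=0\ \text{ and }\ u_3\ge0. \tag{3.3}$$

Suppose first that $y_2=0$. Then $G_2=F_1\ge0$, so $u_1\geq0$, $y_1\ge1$ and $u_3>0$. By (3.3), $y_4=0$. The equation $G_1=0$ now reads $F_1+F_3+b_1=0$, and all three terms are nonnegative. It gives $z_1=u_1=0$ and $y_3=0$. This point is the solution.

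Suppose next that $y_2>0$. Then $G_2=0$ gives $u_1=F_1<0$ and $b_1=0$. Hence $G_3>0$, so $y_3=0$ and $y_2<1$. In both cases of (3.3) we have $F_3+F_4=-b_4$. Therefore $G_1-G_2\ge0$ becomes

$$b_4\le F_2-b_2=\delta^2y_2z_2(y_2-z_2)\le\frac{\delta^2}4=\frac{\varepsilon^2}{64}. \tag{3.4}$$

In particular $z_2\le y_2$, whence

$$2y_1+y_2-1+\varepsilon=u_2=(1+\delta^2y_2^2)z_2\le y_2+\delta^2 .$$

This gives $y_1\le1/2$, which excludes the second case of (3.3).

Now $u_3<0<u_4=u_3+\varepsilon$. It follows that $z_4<\varepsilon$ and $1/5<y_4<3/4$. Moreover,

$$\varepsilon=u_4-u_3=(1+2y_4^2+y_4z_4)z_4\le3z_4 .$$

Hence $b_4\ge\varepsilon^2/45$, contradicting (3.4). □

**Theorem 3.3.** *Let $K\ge1$, $\Gamma\ge0$ and $\gamma_1\in(0,1)$, and consider Example 2. There is an open set of interior starting points, containing a point with $w=\mu e$, from which every admissible sequence with $\|F_k\|\le K\|H_0\|$ for all $k$ satisfies*

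$$\|F_k\|\ge\|H_0\|/10\quad\text{for all }k.$$

*No accumulation point of such a sequence is stationary for $\psi$.*

**Proof.** We use the identities

$$F_2-F_1=y_1+y_3+z_1+\varepsilon-z_2,\qquad F_4-F_3=y_3+z_3+\varepsilon-z_4. \tag{3.5}$$

Suppose that $x\in X$, $\|F\|\le R$ and $z_2,z_4\le R$. By (3.5), both $y_1+y_3+z_1$ and $y_3+z_3$ are at most $5R/2$. The definitions of $F_1$ and $F_3$ then give

$$|y_2-1|\le\frac{7R}2,\qquad|y_4-\tfrac34|\le\frac{7R}2. \tag{3.6}$$

Also, by the inequality of arithmetic and geometric means,

$$\frac4{\gamma_1}\max\{w_1,w_3\}\le\frac{8\delta R^2}{\gamma_1}\le\frac{\delta R}{2C}. \tag{3.7}$$

Let

$$T=\Big\{x\in X:\ \|F\|\le R,\ \ y_2,y_4\ge\tfrac12,\ \ w_2,w_4\le\frac{\delta R}{2C}\Big\}.$$

On $T$ we have $z_2\le R$ and $z_4\le\delta R$. So (3.6) and (3.7) hold, and $\|w\|_\infty\le\delta R/(2C)$.

Take an exact or inexact step from $x\in T$ with $\|F^+\|\le R$. Lemma 3.1 gives $z_2^+\le R$ and $z_4^+\le\delta R$. Thus (3.6) and (3.7) hold at $x^+$ too. Since $R\le1/200$, (3.6) implies $y_i^+\geq1/2$ and $3s_i^+\le4s_i$ for $i=2,4$. A second application of Lemma 3.1, with (3.7) at $x^+$ in the inexact case, gives $w_2^+,w_4^+\le\delta R/(2C)$. Hence $x^+\in T$.

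Consider the point

$$y=(\varepsilon,\ 1,\ \varepsilon,\ \tfrac34),\qquad z=(\varepsilon,\ \varepsilon^2,\ \varepsilon,\ \tfrac43\delta\varepsilon^2). \tag{3.8}$$

Here $w=\delta\varepsilon^2e$ and $F=(-\varepsilon,\ 3\varepsilon-z_2,\ 0,\ 3\varepsilon-z_4)$. All points $x_0$ near (3.8) therefore lie in $T$ and satisfy $\|H_0\|<5\varepsilon=R/K$. By induction, the sequence stays in $T$.

On $T$, (3.5) gives $\sqrt2\|F\|\ge\varepsilon-\delta R$. Hence $\|F_k\|\ge\varepsilon/2>\|H_0\|/10$. The last assertion follows from Lemma 3.2. □

In the general format (1.1), the point (3.8) can be moved to $(e,e)$. Divide each variable by its value at (3.8), and divide $F$ by $\delta\varepsilon^2$. This divides $H$ by $\delta\varepsilon^2$ and preserves both admissibility and stationarity. Thus Theorem 3.3 also holds near the standard starting point, for an affine MCP with $m=0$ and $n=4$.

## 4. Convergence results

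We now show that the conclusion of [2, Theorem 4.4] can be attained with no hypothesis on the steplengths. It suffices to change the scalar $\hat\alpha$ in (2.2).

At an interior point let $h=\hat WF'^TF$. By (2.1), $h=0$ exactly when $J^TF=0$. For $h\ne0$ define

$$\hat d=p^0-\max\left\{0,\ \frac{\|F\|^2+F^TF'p^0}{\|h\|^2}\right\}h, \tag{4.1}$$

and for $F=0$ put $\hat d=p^0$. Since $p^0$ is orthogonal to the range of $W$, this is the shortest vector $p\in P$ such that

$$F^TF'p\le-\|F\|^2. \tag{4.2}$$

The Newton step satisfies (4.2) whenever it exists, so $\|\hat d\|\le\|p^N\|$.

**Algorithm 4.1.** Fix $\alpha\in(0,1/2)$, $\chi,\gamma_1\in(0,1)$, $\gamma_2>0$ and $0<\sigma_-\le\sigma_+<1$. Let $x_0$ be an interior point satisfying the centering conditions (2.5) and (2.6). For $k=0,1,\dots$:

1. If $F_k\ne0$ and $J_k^TF_k=0$, stop.
2. Choose $\sigma_k\in[\sigma_-,\sigma_+]$ and compute $\hat d_k$.
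3. Set $x_{k+1}=x_k+\lambda\hat d_k$, where $\lambda$ is the largest of $1,\chi,\chi^2,\dots$ that gives an interior point satisfying (2.4)–(2.6).

The linesearch estimates below follow the pattern of [2,6]. The new ingredient is that $\hat d$ stays bounded near singular points with $J^TF\ne0$.

**Theorem 4.1.** *Let $F$ be continuously differentiable. Then Algorithm 4.1 is well defined. Its last iterate if it stops, and otherwise each of its accumulation points, either solves (1.1) or is an interior point at which $H'$ is singular and $J^TF=0$.*

**Proof.** First we bound the steplength. Let $x$ range over a compact set of interior points satisfying the centering conditions. Let $p\in P$ be bounded and satisfy (4.2), with $\sigma\in[\sigma_-,\sigma_+]$. Uniformly as $\lambda\to0$,

$$w(x+\lambda p)=(1-\lambda)w+\lambda\sigma\mu e+O(\lambda^2),\qquad \|F(x+\lambda p)\|^2\le(1-2\lambda)\|F\|^2+o(\lambda).$$

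Consequently, at $x^+=x+\lambda p$,

$$\min_iw_i^+-\gamma_1\mu^+\ge\lambda\sigma(1-\gamma_1)\mu-O(\lambda^2),$$

$$(n\mu^+)^2-\gamma_2^2\|F^+\|^2\ge2\lambda\sigma(n\mu)^2-o(\lambda).$$

Since $n\mu^2\le\|w\|^2$, we also have

$$\nabla\psi^Tp\le-2\|F\|^2+2w^T(\sigma\mu e-w)\le-2(1-\sigma_+)\psi. \tag{4.3}$$

Hence there is a $\bar\lambda\in(0,1]$, uniform over these $x$, $p$ and $\sigma$, such that every $\lambda\le\bar\lambda$ is acceptable. In particular, Step 3 terminates. If the algorithm stops, then $J^TF=0$ with $F\neq0$, so $H'$ is singular.

Let $\tilde x$ be an accumulation point with $H(\tilde x)\ne0$. By (2.6) we have $\tilde\mu>0$, and by (2.5) the point $\tilde x$ is interior.

Suppose that $H'(\tilde x)$ is nonsingular or that $J^TF\ne0$ at $\tilde x$. Then $\hat d$ is bounded near $\tilde x$. In the first case this follows from $\|\hat d\|\le\|p^N\|$, and in the second from (4.1). At all iterates near $\tilde x$ the steplength is therefore at least $\chi\bar\lambda$. By (2.4) and (4.3), $\psi$ decreases by a fixed positive amount infinitely often, which is impossible. □

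The exceptional case of Theorem 4.1 does occur. Algorithm 4.1 takes exact steps and decreases $\psi$. On Example 1, started at $(e,e)$, its iterates are bounded and stay away from the solution by Theorem 3.2. So it stops or accumulates at singular nonstationary points with $F\ne0$ and $J^TF=0$. Theorem 3.2 also shows that no other descent method with exact steps could reach a stationary point from there.

## 5. A failure of the PLIP method

It remains to decide whether the change from $d$ to $\hat d$ is needed.

**Example 3.** For $0<\theta<1$, consider the LCP with

$$M=\begin{pmatrix}1&1\\1+\theta&1\end{pmatrix},\qquad q=\begin{pmatrix}1\\2\end{pmatrix}.$$

Its unique solution is $s=0$, $z=q$, and the level sets of $\psi$ are bounded by Lemma 2.1(b).

Write $D=\operatorname{diag}(D_1,D_2)$. Then $J=M+D$ and

$$\xi:=-\det J=\theta-D_2-(1+D_2)D_1 .$$

At a singular interior point we have $D_1,D_2<\theta$. Hence $z<s\le Ms$, so $F>0$ and $J^TF>0$. There are thus no exceptional points, and Algorithm 4.1 converges to the solution from every interior starting point.

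**Theorem 5.1.** *Fix the parameters $\alpha,\chi,\gamma,\hat\beta,\hat\nu$ of PLIP, and let $\sigma_k\in[\sigma_-,\sigma_+]\subset(0,1)$. For every sufficiently small $\theta$, Example 3 has an open set of starting points from which PLIP converges to an interior point $\tilde x$ with*

$$\det H'(\tilde x)=0,\qquad J(\tilde x)^TF(\tilde x)\ne0 .$$

*This set contains a point with $w=\mu e$.*

**Proof.** The positive constants $c,C$ may change from line to line and depend only on the parameters. The symbols $O$ and $o$ refer to $\theta\to0$. All estimates are uniform in $k$ and in a constant $L\ge2$, which is chosen in Part 4.

Let each component of $x_0$ lie within a factor $1\pm\theta$ of the corresponding component of

$$s=(\theta,1),\qquad z=(\theta^2/L,\ \theta^3/L).$$

Put $\omega=\theta^3/L$. Then $\gamma_1=\gamma+o(1)$ and $\gamma_2\|F_0\|=(2\gamma+o(1))\omega$. Define

$$\zeta=\log\frac{w_1}{w_2}-\log\frac{\gamma_1}{2-\gamma_1},\qquad \ell=\log\frac{\theta-D_2}{(1+D_2)D_1},\qquad\eta=\xi s_1 .$$

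Here $\zeta\geq0$ is equivalent to $w_1\ge\gamma_1\mu$, and $\xi=(\theta-D_2)(1-e^{-\ell})$.

We prove by induction that every iterate satisfies

$$0<s_1\le2\theta,\quad|s_2-1|\le5\theta,\quad\Big|\log\frac{w_2}\omega\Big|\le\sqrt\theta,\quad\log\frac{w_1}{w_2}\le\sqrt\theta,\quad\zeta\ge0,\quad\ell>0. \tag{5.1}$$

These inequalities hold at $x_0$ for small $\theta$. They imply $D_2\le2\theta^3$, $D_1<\theta$, $0<\xi\le\theta$ and $\zeta\le C$. They also imply that the numbers $\kappa_i=\sigma\mu/w_i-1$ are bounded by $C$ in absolute value.

*Part 1: the trial steps.* Under (5.1),

$$F=(2,3)+O(\theta),\qquad J=\begin{pmatrix}1&1\\1&1\end{pmatrix}+O(\theta),\qquad\nabla\psi=(10,10,-4,-6)+O(\theta).$$

The vector $\tilde q=(\kappa_1z_1,\kappa_2z_2)$ is $O(\theta^2)$. Since $(0,\tilde q)\in P$, so is $p^0$. The equations $Jp^N_s=-F+\tilde q$ and $p_z^N=-Dp_s^N+\tilde q$ give

$$p^N=\xi^{-1}\big((-1,1,0,0)+o(1)\big).$$

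By (2.1), $\hat W\nabla\psi=(10,10,0,0)+O(\theta)$. Therefore (2.2) gives

$$d=-\xi^{-1}\big((1,1,0,0)+o(1)\big).$$

It follows that $\nabla\psi^Td=-(20+o(1))/\xi$ and $\|H'd\|^2=(8+o(1))/\xi^2$. By (2.3), $t^*=(5/4+o(1))\xi$ for small $\theta$.

Since $0<-\nabla\psi^Tp^N\le2\psi$, the cosine tested by PLIP is $O(\xi)$, and hence below $\hat\nu$. So the trial steps are $\rho d$ with $\rho=\chi^jt^*$.

For such a step put $a=-\Delta s_1/s_1$ and $b=-\Delta s_2/s_2$. Then

$$\rho=(1+o(1))\eta a,\qquad b=(1+o(1))s_1a. \tag{5.2}$$

Trial steps with $a\ge1$, which include the first one, leave the interior and are rejected. For $a<1$, (2.7) gives

$$\frac{z_1^+}{z_1}=1+a+\rho\kappa_1,\qquad\frac{z_2^+}{z_2}=1+b+\rho\kappa_2,$$

so $x^+$ is interior. Taking logarithms of the products $w_i^+/w_i$ and using (5.2), we obtain

$$\zeta^+=\zeta+\log(1-a^2)+(1+o(1))(\kappa_1-\kappa_2)\eta a+o(1)a^2. \tag{5.3}$$

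We also obtain

$$0<-\Delta s_2\le2|\Delta s_1|,\qquad\Big|\log\frac{w_2^+}{w_2}\Big|\le C|\Delta s_1|,\qquad\zeta^+-\zeta\le C|\Delta s_1|. \tag{5.4}$$

The variable $s_1$ decreases, so its total variation is at most $2\theta$. Summing (5.4) over the previous steps and the current one shows that the first four bounds in (5.1) hold at every trial point with $a<1$.

*Part 2: acceptance.* Let $a<1$. Then $\|\Delta x\|=O(\theta)$ and $\nabla\psi^T\Delta x\le-c\|\Delta x\|$. The Hessian of $\psi$ is bounded in the region considered, so (2.4) holds. Since $w_1^+/w_2^+\le1+o(1)$, we have $w_2^+\ge\gamma_1\mu^+$.

If $\zeta^+\ge0$, then

$$2\mu^+\ge\frac{2w_2^+}{2-\gamma_1}=\Big(\frac2{2-\gamma}+o(1)\Big)\omega,\qquad\gamma_2\|F^+\|=(2\gamma+o(1))\omega .$$

Since $\gamma(2-\gamma)<1$, condition (2.6) follows. Thus a trial step is acceptable exactly when $a<1$ and $\zeta^+\ge0$.

We claim that every trial step with $a\le c(\sqrt\zeta+\eta)$ is acceptable, for a suitable $c$. We may assume that $a\le1/2$. There are two cases.

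- If $w_1/w_2\le1/(2-\gamma)$, then $\kappa_1-\kappa_2=\sigma\mu(1/w_1-1/w_2)\ge c$. By (5.3), $\zeta^+\ge\zeta-2a^2+c\eta a$.
- Otherwise $\zeta\ge\log(1/\gamma)+o(1)$. By (5.3), $\zeta^+\ge c-2a^2-C\eta$, where $\eta\le2\theta^2$.

The claim follows in both cases. The trial step preceding the accepted one was rejected, so the accepted step satisfies

$$a\ge c(\sqrt\zeta+\eta). \tag{5.5}$$

*Part 3: the accepted step.* By (5.3),

$$0\le\zeta^+\le\zeta-\frac{a^2}2+C\eta a\le\zeta-\frac{a^2}4+C\eta^2 .$$

Hence $a\le C(\sqrt\zeta+\eta)$. Together with (5.5), the same inequality gives $\zeta^+\le(1-c)\zeta+C\eta^2$. Moreover, (5.3), $\zeta^+\geq0$ and $\zeta\le C$ imply $1-a^2\ge c$.

Now $D_1^+/D_1=(1+a+\rho\kappa_1)/(1-a)$, while $D_2^+/D_2=1+O(\theta)a$. Therefore

$$a/2\le\ell-\ell^+\le Ca. \tag{5.6}$$

We conclude that there are constants $c_*\in(0,1)$ and $C_*>0$ such that

$$\ell^+\ge\ell-C_*(\sqrt\zeta+\eta),\qquad\sqrt{\zeta^+}\le(1-c_*)\sqrt\zeta+C_*\eta. \tag{5.7}$$

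*Part 4: the singular set is never crossed.* Put $\Lambda=2C_*/c_*$. Since $\xi\le\theta\ell$, we have $\eta\le2\theta^2\ell$. For small $\theta$, (5.7) yields

$$\begin{aligned}\ell^+-\Lambda\sqrt{\zeta^+}&\ge\ell-C_*(1+\Lambda)\eta-\Big(1-\frac{c_*}2\Big)\Lambda\sqrt\zeta\\&\ge\Big(1-\frac{c_*}2\Big)\big(\ell-\Lambda\sqrt\zeta\big).\end{aligned}$$

Initially $\ell=\log L+o(1)$ and $\zeta\le C$. Choose $L$ so large that $\ell>\Lambda\sqrt\zeta$ at $x_0$. This inequality then persists, so $\ell^+>0$. This completes the induction for (5.1).

By (5.6), $\sum_ka_k\le2\ell(x_0)<\infty$. Hence $s_1$, $s_2$, $z_1$ and $z_2$ converge to positive limits. Since $a_k\to0$, (5.5) gives $\eta_k\to0$, and therefore $\xi_k\to0$. The limit is thus a singular interior point, and there $J^TF=(5,5)+O(\theta)\ne0$. □

By (5.5) we also have $\zeta_k\to0$, so the limit lies on the boundary of the centering condition (2.5). This is the jamming left open in [2]. Since $F$ is affine and the iterates are bounded, the smoothness and boundedness assumptions of [2, Theorem 4.4] are satisfied. Its steplength hypothesis therefore cannot be omitted for PLIP.
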